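# Learning Sparse Exponential Families in Polynomial Time: A Quadratic Burn-In for Ising Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Ising model on $p$ spins with bounded degree and bounded weights can be learned in total variation from $O(p\log p)$ samples, and in polynomial time from $O(p^2\log p)$ samples. We prove that the second bound is optimal up to logarithmic factors, unless $\mathrm{NP}=\mathrm{RP}$. This holds for well-specified i.i.d. data and constant accuracy, even if the learner may output any Markov random field of constant order. The assumption is necessary, since the gap disappears if $\mathrm{NP}=\mathrm{RP}$. We also show that, without a bound on the weights, finding an accurate Ising model is NP-hard from any polynomial number of samples.

## 1 Introduction

One hopes to learn a model with $s$ nonzero parameters from about $s$ samples, up to logarithms, whatever the ambient dimension. Kakade, Shamir, Sridharan and Tewari [1] studied this for general exponential families. Under a restricted eigenvalue condition, they showed that $L_1$-regularized maximum likelihood has excess log loss $\tilde O(s/n)$. Their guarantee starts after a burn-in that grows as $\|\theta^\star\|_1^2$, which is $s^2$ when the parameters have constant size. Their estimator also needs the partition function, which is usually intractable. Can an efficient estimator learn a sparse family from nearly $s$ samples?

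The basic test case is the Ising model with bounded degree and bounded weights, where $s=O(p)$. Its parameters can be estimated in polynomial time at any constant temperature [2, 3, 4]. Learning the *distribution* in this way takes $\tilde O(p^2)$ samples, because $p$ small errors can add up. Without limits on computation, $\tilde O(p)$ samples suffice [5, 6]. The smaller bound is attained efficiently for trees [7], and pseudolikelihood is optimal or nearly so in several other classes [8].

**Our Contributions and Related Work.** Our main result settles the exponent. Unless $\mathrm{NP}=\mathrm{RP}$, polynomial-time learning of these models takes $\tilde\Theta(p^2)$ samples. A quadratic burn-in is therefore unavoidable for efficient estimators, although it is statistically unnecessary.

The obstruction is a phase of the model that never appears in the data. In the true model, many undetectably weak edges suppress this phase. An estimate that omits them puts nearly all its mass there. A learner can suppress the phase itself only by locating it, and we make this NP-hard.

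Our second result concerns large weights. The known efficient algorithms pay exponentially in the size of the weights, although learning in total variation carries no such statistical cost. We show that no polynomial-time learner that outputs an Ising model handles weights of polynomial size, unless $\mathrm{NP}=\mathrm{RP}$.

The closest hardness results for graphical models concern other tasks: estimation from the sufficient statistics alone [9, 10], and models with hidden variables [11]. Quadratic gaps for sparse regression and Gaussian graphical models have been supported by low-degree calculations [12, 13]. Worst-case assumptions have given gaps for sparse regression with an ill-conditioned fixed design and sparse output [14], and for specially built concept classes [15]. We know of no earlier polynomial gap for learning fully observed Ising models with bounded degree and weights.

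Our proofs use von Neumann's reliable circuits [16], the sensitivity of polynomial threshold functions [17, 18], and the Goldreich–Levin algorithm [19]. Recovering a witness from weak information about a short hash goes back to Sivakumar [20]. The masking in Section 4 follows ideas of [21, 22].

## 2 The Setting

An Ising model on $x\in\{\pm1\}^p$ is the exponential family

$$P_\theta(x)=\frac{e^{H_\theta(x)}}{Z(\theta)},\qquad H_\theta(x)=\sum_i h_ix_i+\sum_{i<j}J_{ij}x_ix_j .$$

Let $\mathcal I_p(d,\beta)$ be the class in which each spin has at most $d$ neighbors and every parameter is at most $\beta$ in absolute value. The learner receives $n$ independent samples from an unknown $P$ in this class. It is not told the graph.

A *learner of order $t$* outputs the coefficients of a polynomial $\hat H$ of degree at most $t$, which defines $\hat P\propto e^{\hat H}$. The number and size of the coefficients are unrestricted. Every estimator of $\theta$ has order 2. The learner has *accuracy $\epsilon$* if, for every $P$ in the class, $\mathrm{TV}(P,\hat P)\le\epsilon$ with probability at least $2/3$. Its excess log loss is $\mathrm{KL}(P\|\hat P)$.

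We write $c,C$ for positive constants. Proofs are deferred to the appendix.

## 3 The Quadratic Burn-In

### 3.1 Upper and Lower Bounds

The following upper bounds use standard arguments.

**Proposition 3.1.** *Fix $d$, $\beta$ and $\epsilon$.*

1. *There is a learner of order 2 for $\mathcal I_p(d,\beta)$ with accuracy $\epsilon$ that uses $O(p\log p)$ samples. If $\mathrm{NP}=\mathrm{RP}$, it can be run in randomized polynomial time.*
2. *There is a polynomial-time learner of order 2 whose excess log loss is $O(p^2\log(pn)/n)$ with probability at least $2/3$.*

**Theorem 3.2.** (Quadratic Burn-In) *There are absolute constants $d,\beta$ such that the following holds for every fixed $t\ge2$. Suppose a randomized polynomial-time learner of order $t$ has accuracy $1/3$ on $\mathcal I_p(d,\beta)$ for all large $p$, using*

$$n\le \frac{p^2}{(\log p)^{20}}$$

*samples. Then $\mathrm{NP}=\mathrm{RP}$.*

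By Pinsker's inequality, the same bound applies to learners with excess log loss at most $2/9$. We have not optimized $d$, $\beta$ or the power of the logarithm. The theorem does not cover learners that describe their estimate by an arbitrary circuit.

**Corollary 3.3.** *For these $d,\beta$ and any $1<a<2$, polynomial-time learning of order $t$ with accuracy $1/3$ is possible from $O(p^a)$ samples if and only if $\mathrm{NP}=\mathrm{RP}$.*

The rest of this section gives the construction and the lemmas behind Theorem 3.2.

### 3.2 Noisy Circuits as Ising Models

**Gates.** A gate draws a new spin $y$ with probability $e^{yf}/(2\cosh f)$, where $f$ depends on earlier spins. We use two kinds:

$$\text{majority: } f=5(x_1+x_2+x_3),\qquad \text{NAND: } f=5(1-x_1-x_2).$$

In both cases $\log\cosh f$ is a quadratic polynomial, being an even function of three spins or a function of two. So a network of fair spins and gates, in which each spin is read a bounded number of times, is exactly an Ising model with bounded degree and weights.

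We realize a gate by drawing $U$ uniformly from $[0,1]$ and setting $y=1$ when $U\le(1+\tanh f)/2$. These variables and the fair spins are the *noise*.

**Bundles.** A bundle is a list of spins. Its *value* is the sign of its average $\bar x$, and it is *decided* if $|\bar x|\ge0.9$.

A layer of width $m$ consists of $m$ gates of one kind. Each argument is read from a bundle of size at least $m$, through an independent uniformly random injection. These injections are the *wiring*.

A *restoration* is a majority layer whose three arguments come from the same bundle. Averaged over wiring and noise, its output satisfies $\mathbb E\bar y=g(\bar x)$, where

$$g(u)=\tfrac34(\tanh15+\tanh5)\,u-\tfrac14(3\tanh5-\tanh15)\,u^3 .$$

Let $u_*$ be the fixed point of $g$ in $[0.95,1]$. We use three components of width $m$:

- A *logical gate* is a restoration, which copies a value, or a NAND layer followed by a restoration.
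- A *source* is $m$ fair spins followed by $m^2$ restorations. For odd $m$ its value is exactly uniform, for every wiring.
- A *chain* is $m$ successive restorations. Its *reference chain* for $\sigma\in\{\pm1\}$ has the same wiring and noise, but starts from the all-$\sigma$ bundle.

**Lemma 3.4.** (Reliability) *Fix the inputs of a component of large width $m$. Over its wiring and noise:*

1. *A logical gate with decided inputs has a decided output of the correct value, except with probability $e^{-cm}$.*
2. *A source is decided, except with probability $e^{-cm}$.*
3. *Suppose a chain has a decided input of value $\sigma$, and let $1/m\le s\le0.1$. Except with probability $Cme^{-cms^2}$, its last bundle $y$ equals that of its reference chain for $\sigma$, and $|\bar y-\sigma u_*|\le s$.*

### 3.3 A Hidden Phase

Let $\varphi$ be a circuit with $k$ inputs, size $O(k)$, and a unique satisfying assignment $w^\star\in\mathbb F_2^k$. Asymptotics are in $k$, with $t$ fixed, and *negligible* means $k^{-\omega(1)}$. Choose:

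- $M$, the least odd integer at least $k^4$, and $S=k^{14}$;
- $T$, the least power of two at least $S^{3t2^t}$, and $M_1=k^2T+1$;
- $N$, the least power of two at least $M_1^4$, with $R=10\log_2N$ and $M_0=\lceil\log^2N\rceil$.

Identify $\{1,\dots,T\}$ with $\mathbb F_2^{\log_2T}$. Put $\ell=R+\log_2T=O(\log k)$. Fix a matrix $A\in\mathbb F_2^{\ell\times k}$ and write $Aw^\star=(v^\star,j^\star)$.

The network has three parts. Trees of copies keep all fan-outs bounded.

- **The hub** has width $M_1$. Its $R$ sources define $v\in\mathbb F_2^R$. It supplies a separate copy of $v$ to the code and to each block.
- **The code** has width $M_0$. Draw independent uniform labels $c_1,\dots,c_N,c_1',\dots,c_N'\in\mathbb F_2^R$. For each label $c$, compute $(-1)^{c\cdot v}$ and pass it through a chain. These $2N$ chains share one wiring and have independent noise. One position in their last bundles gives the *ports* $z_1,\dots,z_N,z_1',\dots,z_N'$. We choose the position with the largest mean in the reference chain for $+1$, as estimated by simulation.
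- **Block $j$**, for $1\le j\le T$, has width $M$. It has $k$ sources of its own, which define $w\in\mathbb F_2^k$. It computes the predicate "$\varphi(w)=1$ and $Aw=(v,j)$", with $+1$ for true. The result passes through a chain whose last bundle is $y_j$.

We count the labels and the port position as part of the wiring. Each block has at most $S$ spins, no edge joins two blocks, and the total number of spins satisfies $N\le p=O(N\log^4N)$.

Write $x=(x^0,x^1,\dots,x^T)$, where $x^0$ contains the hub and the code. For a fixed wiring, the network has law $Q(x^0)\prod_jQ_j(x^j|x^0)$. We reward acceptance by the factors

$$W_j=e^{\Lambda(\bar y_j+u_*)},\qquad\text{where } e^{2\Lambda u_*}=2^kN^{11}.$$

Since $\Lambda\le k$, these are external fields of size at most 1. Define the probability kernels and the distribution

$$K_j(\cdot|x^0)\ \propto\ Q_j(\cdot|x^0)\,W_j\,\mathbf 1\{1/e\le W_j\le e\},\qquad P_0=Q\prod_jK_j .$$

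The reduction feeds the learner samples from $P_0$. It draws them by rejection sampling in each block, without knowing $w^\star$.

**Lemma 3.5.** (Mass of the Hidden Phase) *For every $A$, with probability $1-o(1)$ over the wiring, there are numbers $\zeta_j\in[1/e,e]$ and a set $\mathcal G$ of configurations $x^0$ with the following properties. Put $F_j=Q_jW_j/\zeta_j$ and $F=Q\prod_jF_j$.*

1. *The event $x^0\notin\mathcal G$ has negligible mass under both $Q$ and $F$.*
2. *Let $x^0\in\mathcal G$. If $(v,j)\ne(v^\star,j^\star)$, then $\|F_j(\cdot|x^0)-K_j(\cdot|x^0)\|_1\le e^{-k}$. Otherwise $F_j(\cdot|x^0)$ has total mass between $N^{11}/9$ and $9N^{11}$. In both cases, a round of rejection sampling for $K_j$ succeeds with probability at least $1/10$.*
3. *Under $Q$, up to negligible total variation, $v$ is uniform and the port with label $c$ equals $(-1)^{c\cdot v}$ times an independent sign. These signs have a common mean $\mu\ge1/2$.*

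The measure $F$ is an unnormalized Ising model. It agrees closely with $P_0$ where $v\ne v^\star$. Yet it gives mass of order $N$ to the event $v=v^\star$, which has probability $N^{-10}$ under $P_0$. Weak edges between the ports can remove this excess without being noticed.

**Lemma 3.6.** (Undetectable Edges) *Let $n\le p^2/(\log p)^{20}$. For every $A$, with probability $1-o(1)$ over the wiring, there is a finite family of models $P_\pi\in\mathcal I_p(d,\beta)$, none with an edge between two blocks, such that*

$$\max_\pi \mathrm{TV}(P_\pi,P_0)=o(1),\qquad \mathrm{TV}\big(\mathbb E_\pi P_\pi^{\otimes n},\,P_0^{\otimes n}\big)=o(1).$$

A learner must therefore suppress the hidden phase too. It might try to cancel the reward in every block. The last lemma shows that a polynomial of constant degree cannot do this while staying accurate on the data.

Let $x^{\oplus U}$ be $x$ with the spins in $U$ flipped. For a polynomial $D$, expand $D(x^{\oplus U})$, with $U$ ranging over subsets of block $j$, as a multilinear polynomial in the indicator vector of $U$. Let $\mathrm{osc}_j(x)$ be the sum of the absolute values of its nonconstant coefficients. Changing block $j$ arbitrarily changes $D(x)$ by at most $\mathrm{osc}_j(x)$.

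**Lemma 3.7.** (Most Blocks Are Ignored) *Let $P\in\mathcal I_p(d,\beta)$ have $T$ disjoint blocks of at most $S$ spins, with no edges between blocks. For every polynomial $D$ of degree at most $t$,*

$$\frac1T\sum_{j}P\big(|D(x)|\le5,\ \mathrm{osc}_j(x)>1\big)\le C_{t,d,\beta}\,S^{2t}\,T^{-2^{-t}}.$$

An accurate estimate thus rules out a constant fraction of the possible values of $Aw^\star$. For random $A$, this is enough to recover $w^\star$.

## 4 Unbounded Weights

The sample size in Proposition 3.1(1) depends only logarithmically on $\beta$, so it is still $O(p\log p)$ for weights of polynomial size. For efficient learners the situation is much worse.

**Theorem 4.1.** (No Polynomial Burn-In) *There are absolute constants $d$, $C$ and $\epsilon_0>0$ such that the following holds. If a randomized polynomial-time learner of order 2 has accuracy $\epsilon_0$ on $\mathcal I_p(d,Cp)$, using any polynomial number of samples, then $\mathrm{NP}=\mathrm{RP}$.*

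Here a quadratic statistic vanishes on all the samples but not on the hidden phase. Suppressing the phase requires a coefficient of the correct sign, and that sign is a bit of the witness.

## References

[1] S. Kakade, O. Shamir, K. Sridharan, A. Tewari. Learning exponential families in high-dimensions: strong convexity and sparsity. AISTATS, 2010.

[2] G. Bresler. Efficiently learning Ising models on arbitrary graphs. STOC, 2015.

[3] M. Vuffray, S. Misra, A. Lokhov, M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. NIPS, 2016.

[4] A. Klivans, R. Meka. Learning graphical models using multiplicative weights. FOCS, 2017.

[5] L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. Electron. J. Stat., 2020.

[6] J. Brustle, Y. Cai, C. Daskalakis. Multi-item mechanisms without item-independence: learnability via robustness. EC, 2020.

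[7] C. Daskalakis, Q. Pan. Sample-optimal and efficient learning of tree Ising models. STOC, 2021.

[8] C. Daskalakis, V. Kandiros, R. Yao. Estimating Ising models in total variation distance. Preprint, 2025.

[9] A. Montanari. Computational implications of reducing data to sufficient statistics. Electron. J. Stat., 2015.

[10] G. Bresler, D. Gamarnik, D. Shah. Hardness of parameter estimation in graphical models. NIPS, 2014.

[11] A. Bogdanov, E. Mossel, S. Vadhan. The complexity of distinguishing Markov random fields. RANDOM, 2008.

[12] J. Kelner, F. Koehler, R. Meka, D. Rohatgi. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

[13] R.-D. Buhai, J. Ding, S. Tiegel. Computational-statistical gaps for improper learning in sparse linear regression. arXiv:2402.14103.

[14] Y. Zhang, M. Wainwright, M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. COLT, 2014.

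[15] G. Blanc, C. Koch, C. Strassle, L.-Y. Tan. Computational-statistical tradeoffs from NP-hardness. FOCS, 2025.

[16] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. Automata Studies, 1956.

[17] I. Diakonikolas, P. Raghavendra, R. Servedio, L.-Y. Tan. Average sensitivity and noise sensitivity of polynomial threshold functions. SIAM J. Comput., 2014.

[18] P. Harsha, A. Klivans, R. Meka. Bounding the sensitivity of polynomial threshold functions. Theory of Computing, 2014.

[19] O. Goldreich, L. Levin. A hard-core predicate for all one-way functions. STOC, 1989.

[20] D. Sivakumar. On membership comparable sets. J. Comput. Syst. Sci., 1999.

[21] J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.

[22] Y. Ishai, A. Sahai, D. Wagner. Private circuits: securing hardware against probing attacks. CRYPTO, 2003.

[23] L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. Theor. Comput. Sci., 1986.

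[24] L. Stockmeyer. The complexity of approximate counting. STOC, 1983.

## 5 Appendix

We use three published results.

- **Unique solutions [23].** If a randomized polynomial-time algorithm finds the satisfying assignment of every circuit that has exactly one, then $\mathrm{NP}=\mathrm{RP}$. By adding inputs that are forced to zero, we may assume that the size is linear in the number of inputs.
- **List decoding [19].** Given query access to a randomized function $f:\mathbb F_2^k\to[-1,1]$, one can, in time $\mathrm{poly}(k/\gamma)$ and with probability $2/3$, output a list containing every $w$ with $|\mathbb E f(u)(-1)^{u\cdot w}|\ge\gamma$.
- **Sensitivity [17, 18].** The sign of a degree-$t$ polynomial in $m$ uniform spins has total influence $O(m^{1-2^{-t}})$.

### 5.1 Proofs for Section 3

**Proof (of Proposition 3.1).** For the first claim we use Yatracos's minimum distance method. Let $\mathcal F$ consist of the models in the class whose parameters are multiples of $\epsilon/(Cp)$. Some $P'\in\mathcal F$ is within $\epsilon/10$ of $P$. Let $\mathcal A$ consist of the events $\{H-H'>r\}$, for energies $H,H'$ from $\mathcal F$ and real $r$. Then $\log|\mathcal A|=O(p\log p)$. So with $O(p\log p)$ samples, with high probability, the empirical frequencies of these events are all accurate to $\epsilon/10$.

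Output any member of $\mathcal F$ that matches these frequencies to $\epsilon/3$. The model $P'$ matches them to $\epsilon/5$. The distance between two members of $\mathcal F$ is attained on $\mathcal A$, so the output is within $\epsilon/3+\epsilon/5+\epsilon/10<\epsilon$ of $P$. Approximate counting [24] places this search in the polynomial hierarchy, which is contained in BPP if $\mathrm{NP}=\mathrm{RP}$.

For the second claim we use interaction screening [3]. Fix a spin $i$. For $\vartheta=(h,(J_j)_{j\ne i})$ let $L_\vartheta(x)=h+\sum_jJ_jx_j$ and $\Phi(\vartheta)=\mathbb E e^{-x_iL_\vartheta(x)}$. The gradient of $\Phi$ vanishes at the true $\vartheta^\star$.

Enumerate the $(Cpn)^{d+1}$ candidates with at most $d$ nonzero couplings and entries in $[-\beta,\beta]\cap n^{-1}\mathbb Z$. Choose the one whose empirical gradient is smallest in $L_\infty$. By Hoeffding's inequality, with probability $2/3$ its true gradient is at most $\tau=C\sqrt{\log(pn)/n}$ in $L_\infty$, for all $i$ at once.

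The error $\delta=\hat\vartheta-\vartheta^\star$ has at most $2d+1$ nonzero entries. Any $2d$ spins take each joint value with probability at least $c$, so $\mathbb EL_\delta^2\ge c\|\delta\|_2^2$. Hence

$$c\|\delta\|_2^2\le\langle\nabla\Phi(\hat\vartheta),\delta\rangle\le\tau\|\delta\|_1,$$

and $\|\delta\|_1\le C\tau$. Keep an edge, with either estimate of its weight, when both endpoints report it. Then $\Delta=H_{\hat\theta}-H_{\theta^\star}$ satisfies $|\Delta|\le Cp\tau$. Hoeffding's lemma gives $\mathrm{KL}(P\|\hat P)=\log\mathbb Ee^{\Delta-\mathbb E\Delta}\le Cp^2\tau^2$. ∎

**Proof (of Lemma 3.4).** Fix the inputs of a layer, and expose its injections and noise one entry at a time. Changing an entry, with a swap if needed to preserve injectivity, moves $\bar y$ by at most $4/m$. Azuma's inequality gives

$$\Pr(|\bar y-\mathbb E\bar y|>s)\le2e^{-cms^2}.\tag{1}$$

By direct calculation, $g$ is odd and increasing on $[-1,1]$, $g(0.78)>0.92$, and $g(u)\ge1.05u$ on $[0,0.9]$. On $[0.9,1]$ we have $g\ge0.95$ and $g'\le1/2$.

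*Logical gates.* At most 5% of the spins in a decided bundle are wrong. So the average of a NAND layer, multiplied by its correct value, has mean at least $0.79$. Apply (1) to this layer and to the following restoration. The case of a copy is immediate from (1).

*Sources.* Given the wiring and the previous bundle, the new spins are independent, with variances bounded below. By the Berry–Esseen theorem, for every fixed $B$ and large $m$, we have $|\bar y|\ge B/\sqrt m$ with probability at least $c(B)$.

If $a\le|\bar x|<0.9$, then (1) gives $|\bar y|\ge1.02a$ except with probability $2e^{-cma^2}$. For large $B$, these failure probabilities sum to at most $1/2$ over $a=1.02^iB/\sqrt m$. Thus, from any state, the bundle becomes decided within $C\log m$ steps with probability at least $c$. A source has at least $m$ such attempts. Once decided, it stays so by the first claim and a union bound.

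*Chains.* By symmetry take $\sigma=1$. Except with probability $2me^{-cms^2}$, each step deviates from its conditional mean by at most $s/4$. The chain then stays in $[0.9,1]$, and contraction gives $|\bar y-u_*|\le2^{-m}+s/2\le s$.

Majority gates are monotone, so the reference chain dominates the actual chain spin by spin. Let $\delta_i\ge0$ be the difference of their averages after $i$ steps. While the actual chain is in $[0.9,1]$, the conditional mean of $\delta_{i+1}$ is at most $\delta_i/2$. On the event that it stays there, $\delta_m$ therefore contributes at most $2^{-m}$ to the expectation. If the last bundles differ, then $\delta_m\ge2/m$. Markov's inequality finishes the proof. ∎

**Proof (of Lemma 3.5).** Compute $W_j$ from the reference chain for $-1$, and clip it to $[1/e,e]$. Let $\zeta_j$ be the mean of this variable over the noise. It depends only on the wiring.

Call $x^0$ *sound* if all sources of the hub are decided and all its copies are decided and correct. Averaged over the wiring, $x^0$ is unsound with probability at most $e^{-cM_1}$. Each $F_j$ has mass at most $e^{2\Lambda+1}\le e^{3k}$. So unsound configurations have expected $F$-mass at most $e^{3kT-cM_1}$, which is negligible.

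Fix a sound $x^0$. Say that block $j$ *fails* if one of its components violates the conclusion of Lemma 3.4, with $s=1/\Lambda$. Let $f_j$ be the probability of this over the noise. As functions of the blocks' wirings, the $f_j$ are independent, and $\mathbb Ef_j\le e^{-ck^2}$.

Suppose $(v,j)\ne(v^\star,j^\star)$. The predicate is then false for every $w$. Unless the block fails, $W_j$ equals the clipped reference variable. So $Q_jW_j$ has mass within $ef_j$ of $\zeta_j$ on $\{1/e\le W_j\le e\}$, and mass at most $e^{2\Lambda}f_j$ elsewhere. Therefore

$$\|F_j-K_j\|_1\le e^{3k}f_j.\tag{2}$$

Suppose instead that $(v,j)=(v^\star,j^\star)$. The predicate holds exactly when $w=w^\star$, which has probability $2^{-k}$. In that case $W_j$ is within a factor $e$ of $2^kN^{11}$, unless the block fails. Hence

$$e^{-2}N^{11}(1-2^kf_j)\le\|F_j\|_1\le e^2N^{11}+e^2+e^{3k}f_j.\tag{3}$$

Put $\Gamma=\prod_j(1+e^{3k}f_j)-1$. By independence, $\mathbb E\Gamma\le e^{-3k}$ for large $k$. Let $\mathcal G$ consist of the sound $x^0$ with $\Gamma\le e^{-k}$. For a sound $x^0\notin\mathcal G$, we have $1+\Gamma\le2e^k\Gamma$. By (2) and (3), the conditional mass $\prod_j\|F_j\|_1$ is then at most $18N^{11}e^k\Gamma$. So these configurations have negligible expected mass under both $Q$ and $F$. Markov's inequality over the wiring proves the first claim.

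On $\mathcal G$ we have $f_j\le e^{-4k}$, so (2) and (3) give the bounds in the second claim. To sample $K_j$, draw from $Q_j$ and accept with probability $(W_j/e)\mathbf 1\{1/e\le W_j\le e\}$. This succeeds with probability at least $e^{-2}(1-2^{-k}-f_j)\ge1/10$.

For the third claim, apply Lemma 3.4 to the hub and the code, with $s=0.1$. Except with negligible probability, every code chain ends in the same bundle as its reference chain for the correct value. By Markov's inequality this remains true for almost every fixed wiring. Given $v$ and the wiring, the reference chains are independent and identically distributed up to sign. For almost every wiring, the positions in the reference chain for $+1$ have average mean at least $0.89$. The position chosen by simulation thus has mean at least $1/2$, with probability $1-o(1)$. ∎

**Proof (of Lemma 3.6).** Put $\eta=20\log N/N$ and $\tau=\eta\sqrt N\log N$. For a permutation $\pi$ of $\{1,\dots,N\}$, define

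$$Y_\pi=-\eta\sum_{i=1}^N(-1)^{(c_i+c'_{\pi(i)})\cdot v^\star}z_iz'_{\pi(i)},\qquad P_\pi\propto Fe^{Y_\pi}.$$

This adds one weak edge at each port, so $P_\pi\in\mathcal I_p(d,\beta)$ for absolute $d,\beta$. The hypothesis gives $n=O(N^2/\log^{12}N)$. Thus $n\eta^2$ and $n\tau^4$ are both $o(1)$.

Call $\pi$ *balanced* if

$$\Big|\sum_i(-1)^{(c_i+c'_{\pi(i)})\cdot u}\Big|\le\sqrt N\log N\quad\text{for every }u\in\mathbb F_2^R\setminus\{0\}.$$

By Hoeffding's and Markov's inequalities, with probability $1-o(1)$ over the labels, a fraction $1-o(1)$ of all permutations are balanced. Also, with probability $1-O(N^{-4})$, any six labels are linearly independent. Assume both events and the conclusions of Lemma 3.5. Our family consists of the balanced permutations, with the uniform distribution.

Since $e^{|Y_\pi|}\le N^{20}$, we may compute with the ideal law in Lemma 3.5(3), at negligible additive cost.

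*Step 1: the edges are undetectable when $v\ne v^\star$.* Let $Q'=Q(\cdot\,|\,v\ne v^\star)$ and $Q'_\pi\propto Q'e^{Y_\pi}$. Let $Z$ be $Y_\pi$ or $Y_\pi+Y_{\pi'}$, for balanced $\pi,\pi'$.

Given $v\ne v^\star$, the variable $Y_\pi$ is a sum of $N$ independent terms bounded by $\eta$, and its mean is at most $\tau$ in absolute value. So $Z$ has sub-Gaussian norm $O(\tau)$ under $Q'$, and $\mathbb E_{Q'}Z^4e^{|Z|}=O(\tau^4)$.

Without conditioning on $v$, any six ports are independent and uniform. It follows that

$$\mathbb EZ=\mathbb EZ^3=0,\qquad \mathbb EY_\pi Y_{\pi'}=\eta^2I(\pi,\pi'),$$

where $I(\pi,\pi')=|\{i:\pi(i)=\pi'(i)\}|$. The odd moments vanish because $Z$ is odd in $(z_1,\dots,z_N)$. Conditioning on $v\ne v^\star$ changes these moments by $O(N^{-10}\log^3N)$.

Taylor's theorem now gives $\log\mathbb E_{Q'}e^Z=\frac12\mathbb EZ^2+O(\tau^4)$. Consequently

$$\mathbb E_{Q'}\Big[\frac{Q'_\pi}{Q'}\cdot\frac{Q'_{\pi'}}{Q'}\Big]=\exp\big(\eta^2I(\pi,\pi')+O(\tau^4)\big).\tag{4}$$

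Taking $\pi=\pi'$ shows that $\mathrm{TV}(Q'_\pi,Q')=o(1)$, since $N\eta^2=o(1)$.

For two uniform permutations, all factorial moments of $I$ are at most 1, so $\mathbb Ee^{sI}\le\exp(e^s-1)$ for $s\ge0$. Restricting to balanced permutations costs a factor $1+o(1)$. Raising (4) to the power $n$ and averaging gives

$$1+\chi^2\big(\mathbb E_\pi Q_\pi'^{\otimes n}\,\big\|\,Q'^{\otimes n}\big)\le(1+o(1))\exp\big(e^{n\eta^2}-1+O(n\tau^4)\big)=1+o(1).$$

*Step 2: the edges remove the hidden phase.* In the ideal law,

$$\mathbb E[e^{Y_\pi}\mid v=v^\star]=(\cosh\eta-\mu^2\sinh\eta)^N\le e^{-N\eta/5}=N^{-4}.$$

By Lemma 3.5, the mass of $Fe^{Y_\pi}$ on $\{v=v^\star\}$ is therefore $O(N^{-10}N^{11}N^{-4})=O(N^{-3})$. On the complement, $Fe^{Y_\pi}$ is negligibly close in $L_1$ to $Qe^{Y_\pi}\prod_jK_j$, whose mass there is $1+o(1)$ by Step 1. Hence

$$\mathrm{TV}\Big(P_\pi,\ Q'_\pi\prod_jK_j\Big)=O(N^{-3}),\qquad \mathrm{TV}\Big(P_0,\ Q'\prod_jK_j\Big)=N^{-10}.$$

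Both errors are $o(1/n)$. Applying the common kernels $K_j$ cannot increase total variation, so the lemma follows from Step 1. ∎

**Proof (of Lemma 3.7).** Let $\psi(x)$ be $D(x)$ clipped to $[-7,7]$, and put $a_i=\mathbb E|\psi(x)-\psi(x^{\oplus i})|$.

Choose at most one spin from each block, and condition on all other spins. The chosen spins are then independent, and each takes either value with probability at least $c$. We can generate each of them by declaring it *free* with probability $2c$. A free spin is uniform, and any other spin is drawn from a suitable residual law.

Condition also on the free set and on the values of the spins outside it. Up to a constant, $\psi$ is the integral of $\mathbf 1\{D>r\}$ over $r\in[-7,7]$. By the sensitivity bound, the sum of $|\psi(x)-\psi(x^{\oplus i})|$ over the free spins has expectation at most $CT^{1-2^{-t}}$.

The term for spin $i$ does not depend on $x_i$, so it is independent of whether $i$ is free. The sum of $a_i$ over the chosen spins is therefore also at most $CT^{1-2^{-t}}$. We can cover all the blocks with $S$ such choices. So $\sum_ia_i\le CST^{1-2^{-t}}$, where $i$ ranges over the spins of all blocks.

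Let $\Xi_j=\sum_U|\psi(x)-\psi(x^{\oplus U})|$, summed over subsets $U$ of block $j$ with $|U|\le t$. Flipping one spin changes the probability of a configuration by a bounded factor. Flipping the spins of $U$ one at a time shows that its term has expectation at most $C^t\sum_{i\in U}a_i$. Thus

$$\frac1T\sum_j\mathbb E\,\Xi_j\le CS^tT^{-2^{-t}}.$$

If $|D(x)|\le5$ and $\Xi_j<1$, no term of $\Xi_j$ is affected by clipping. Möbius inversion then bounds each coefficient in $\mathrm{osc}_j(x)$ by $\Xi_j$, so $\mathrm{osc}_j(x)\le(S+1)^t\Xi_j$. The event in the lemma therefore implies $\Xi_j\ge(S+1)^{-t}$. Apply Markov's inequality. ∎

#### 5.1.1 Proof of Theorem 3.2

Given $\varphi$, we define a randomized test $\mathcal T(A,y)$, for $A\in\mathbb F_2^{\ell\times k}$ and $y=(v,j)\in\mathbb F_2^\ell$.

1. Build the network for $\varphi$ and $A$ with a random wiring. Run the learner on $n$ samples from $P_0$, obtaining $\hat P$.
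2. Let $D=\log(\hat P/F)$. This is a polynomial of degree at most $t$, known up to an additive constant. Let $\bar D$ be its median on $k$ fresh samples from $P_0$.
3. Draw $x$ from $P_0$ conditioned on the given $v$. Accept if $D(x)\ge\bar D-11$ and $\mathrm{osc}_j(x)\le2$.

The unknown constant cancels in the last step. The conditioning takes $N^{10}$ trials on average. We cap all rejection loops and compute real numbers to exponential precision, at negligible cost. The test then runs in time polynomial in $k$.

Fix $A$. Call a run *successful* if the wiring satisfies Lemmas 3.5 and 3.6, and $\mathrm{TV}(\hat P,P_0)\le0.335$. The learner has accuracy $1/3$ on every $P_\pi$. By Lemma 3.6, a run is successful with probability at least $2/3-o(1)$.

Consider a successful run. With $P_0$-probability $1-o(1)$ we have $F(x)=(1+o(1))P_0(x)$, by Lemma 3.5. Therefore

$$P_0(|D|>5)\le\frac{0.335}{1-e^{-4.9}}+e^{-4.9}+o(1)<0.35.\tag{5}$$

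In particular, $|\bar D|\le5$ with probability $1-o(1)$.

*A uniform $y$ is often accepted.* In this case $x\sim P_0$, and $j$ is uniform and independent of $x$. Apply Lemma 3.7 to any $P_\pi$. Its bound is $O(S^{-t})=o(1)$, and it transfers to $P_0$ because $\mathrm{TV}(P_\pi,P_0)=o(1)$. Together with (5), this shows that a successful run accepts with probability at least $0.65-o(1)$.

*The value $y=Aw^\star$ is rarely accepted.* Let $\mathcal E$ be the event that $D\ge-19$ for every setting of block $j^\star$. It depends only on the spins outside that block. When $|\bar D|\le5$, acceptance implies $\mathcal E$.

Sum the identity $\hat P=Fe^D$ over the configurations in $\mathcal E$ with $x^0\in\mathcal G$ and $v=v^\star$. By Lemma 3.5, block $j^\star$ contributes mass at least $N^{11}/9$. For every other block, $F_j$ is proportional to $K_j$ on the support of $K_j$, so $F_j\ge(1-e^{-k})K_j$. We obtain

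$$1\ \ge\ e^{-19}\cdot\frac{N^{11}}9\cdot\frac12\cdot P_0(\mathcal E,\ x^0\in\mathcal G,\ v=v^\star).$$

Since $P_0(v=v^\star)=N^{-10}$, it follows that $P_0(\mathcal E\mid v=v^\star)=O(1/N)$. So a successful run accepts with probability $o(1)$.

*Decoding.* Let $q_A(y)$ be the overall acceptance probability. For every $A$ and large $k$, we have shown that

$$\mathbb E_yq_A(y)-q_A(Aw^\star)\ge\tfrac23\cdot0.65-\tfrac13-o(1)\ge0.09 .$$

Expand $q_A$ in characters and average over a uniform $A$. For some nonzero $b\in\mathbb F_2^\ell$,

$$\Big|\mathbb E_{A,y}\ q_A(y)\,(-1)^{b\cdot y}\,(-1)^{(A^\top b)\cdot w^\star}\Big|\ge0.09\cdot2^{-\ell}.$$

On a query $u\in\mathbb F_2^k$, draw $A$ uniformly subject to $A^\top b=u$, draw $y$ uniformly, and return $\mathcal T(A,y)(-1)^{b\cdot y}$. This randomized function has correlation at least $0.09\cdot2^{-\ell}$, in absolute value, with $(-1)^{u\cdot w^\star}$.

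Since $2^\ell=N^{10}T$ is polynomial in $k$, we can run list decoding for every $b$ and check each candidate against $\varphi$. This finds $w^\star$ in randomized polynomial time, so $\mathrm{NP}=\mathrm{RP}$. ∎

Corollary 3.3 follows from Theorem 3.2 and Proposition 3.1(1).

### 5.2 Proofs for Section 4

**Proof (of Theorem 4.1).** Let $\varphi$ have a unique satisfying assignment $w^\star\in\mathbb F_2^k$. We recover $w_1^\star$ with probability $2/3-o(1)$. Repetition, and the same argument for the other bits, then finds $w^\star$.

*The equations.* Consider a circuit with inputs $w,u\in\mathbb F_2^k$ and $a,b\in\mathbb F_2$ that accepts in two cases:

- $a=b$ and $w=u=0$;
- $a\ne b$, $\varphi(w)=1$ and $a=w_1$.

The first case gives two *visible* solutions, and the second gives $2^k$ *hidden* solutions. Write the circuit as a system of quadratic equations over $\mathbb F_2$ in its wires. Each equation has at most three variables, and each variable occurs in a bounded number of equations.

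*Masking.* Replace every wire by the sum of five new bits, its *shares*. Add four bits $a_1,a_2,b_1,b_2$, with equations $a_1+a_2=a$ and $b_1+b_2=b$. Each equation now reads $m_1+\dots+m_L=0$, with $5\le L\le C$. Up to an additive constant, each $m_i$ is a product of at most two shares, or is one of the four added bits.

For each equation, introduce bits $f_{ii'}=f_{i'i}$ on the edges of the complete graph on $\{1,\dots,L\}$. Replace the equation by the $L$ *checks* $\sum_{i'}f_{ii'}=m_i$. These checks are solvable exactly when the equation holds, and their number of solutions is then fixed. So every solution of the original system has the same number $Z_0$ of masked extensions.

Fix an original solution and draw a uniform extension. Given the shares and the four added bits, the edge bits in any two checks are uniform subject to those two checks. This holds because deleting two vertices leaves a complete graph connected. The other variables in the two checks include at most four shares. They are independent and uniform, unless they are $\{a_1,a_2\}$ or $\{b_1,b_2\}$. Thus the joint law of the variables in any two checks depends on the original solution only through $a$, only through $b$, or not at all.

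*The model.* Use one spin, written with values in $\{0,1\}$, for each satisfying assignment of each check. Let $\Pi$ be the sum of the squares of the following linear constraints: each check selects exactly one assignment, and any two checks agree on their common variables. Then $\Pi$ is a nonnegative integer-valued quadratic, and its zeros are the masked solutions.

Regard $a$ and $b$ as real numbers. On the zeros of $\Pi$, the difference $a-b$ equals

$$G=(a_1+a_2-2a_1a_2)-(b_1+b_2-2b_1b_2),$$

which is a bounded quadratic function of the spins. Put $\sigma=2w_1^\star-1$, so that $\sigma G=1$ on the hidden solutions. For a large constant $C'$, the energy

$$H=-2p\,(C'\Pi+\sigma G)$$

vanishes on the visible solutions and is at most $-2p$ elsewhere. It defines a model in $\mathcal I_p(d,Cp)$ within $e^{-p}$ of the uniform law $\mathcal U$ on the masked visible solutions. We can sample $\mathcal U$ without knowing $w^\star$.

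*Extraction.* Run the learner on samples from $\mathcal U$. With probability $2/3-o(1)$, its output satisfies $\mathrm{TV}(\hat P,\mathcal U)\le2\epsilon_0$. For the analysis, shift $\hat H$ so that $\hat P=e^{\hat H}/(2Z_0)$. Then $\mathcal U(|\hat H|>1)\le C\epsilon_0$.

Under $\mathcal U$, each spin is a function of a bounded number of independent fair bits. These are the bit $a$, four shares of each wire, the bits $a_1$ and $b_1$, and the free edge bits. So $\hat H$ is a polynomial of bounded degree $r$ in fair bits. The Bonami and Paley–Zygmund inequalities give

$$\mathcal U\big(|\hat H|\ge\tfrac12\|\hat H\|_2\big)\ge\tfrac9{16}\,9^{-r}.$$

For a small enough absolute constant $\epsilon_0$, this forces $\|\hat H\|_2\le2$. Hence $\mathbb E_{\mathcal U}\hat H\ge-2$.

Each monomial of $\hat H$ involves at most two checks. Its mean over the extensions of an original solution is therefore affine in $(a,b)$. So the mean of $\hat H$ is $\gamma_0+\gamma_1a+\gamma_2b$, and we can compute $\gamma_1$ and $\gamma_2$ from the coefficients of $\hat H$.

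The mean of $\hat H$ on the hidden solutions is thus $\mathbb E_{\mathcal U}\hat H+\sigma(\gamma_1-\gamma_2)/2$. These solutions have $2^kZ_0$ extensions, so Jensen's inequality gives

$$1\ \ge\ \hat P(\text{hidden solutions})\ \ge\ 2^{k-1}\exp\Big(-2+\frac{\sigma(\gamma_1-\gamma_2)}2\Big).$$

For $k\ge4$, it follows that $\sigma(\gamma_1-\gamma_2)<0$. The sign of $\gamma_1-\gamma_2$ therefore determines $w_1^\star$. ∎
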